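# The Exact Approximation Ratio of Every Level of Matching Affinity Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching Affinity Clustering, introduced by Hajiaghayi and Knittel, builds a balanced hierarchy by repeatedly merging clusters along a minimum average-linkage perfect matching. Its known guarantees score the whole tree, while its experiments extract one flat clustering. We ask how good a single level is, compared with the best partition into clusters of the same size.

For the sum of intra-cluster distances in a metric, we show that the worst-case ratio at cluster size $s=2^i$ is exactly $(3^i-2^i)/(2^i-1)$, which is about $s^{0.585}$. We also find the exact ratio when the matchings are approximate. One instance on $4s^2$ points attains the ratio at all of the first $i$ levels, although another balanced hierarchy is optimal at all of them. For $k$-means and cosine similarity, the ratio is $\Theta(s^{\log_2(3/2)})$. Finally, the ratio is polynomial in the number of points even in a Euclidean space of fixed dimension.

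## 1 Introduction

A hierarchical clustering offers a flat clustering at every resolution. Matching Affinity Clustering [HK21] also makes these clusterings balanced. On $n=2^N$ points, each round pairs up all current clusters, so level $i$ consists of clusters of exactly $2^i$ points. With exact matchings, the tree is a $2/3$-approximation for the *value* objective of Cohen-Addad et al. [CKMM19].

This guarantee says little about any one level, since in a metric every tree approximates value within a constant [CKMM19]. We therefore compare each level with the best partition having the same cluster size. Each round is optimal given the earlier rounds, so the question is how quickly the damage from earlier choices compounds. We study three settings:

1. **Metric distances.** We allow approximate matchings, as the distributed version of the algorithm does.
2. **Cosine similarity.** This is the similarity used in the experiments of [HK21]. Here each round greedily minimizes the $k$-means cost of the normalized data.
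3. **Euclidean distances.** This is the dissimilarity used in those experiments. One might hope that a fixed dimension keeps the ratio bounded.

### 1.1 Related Work

Level-by-level guarantees for hierarchies were studied by Dasgupta and Long [DL05]. Arutyunova and Röglin [AR22] found the best possible such guarantees for radius and diameter. Among greedy methods, Complete Linkage is a constant-factor approximation for diameter in each fixed Euclidean dimension [GR17]. Dasgupta and Laber [DL24] bound the average distance inside each of Average Linkage's $k$ clusters by $k^{\log_2 3}$ times the optimal average diameter. None of these results constrains cluster sizes.

The closest analyses of repeated matching concern two rounds and other objectives. Feo, Goldschmidt and Khellaf [FGK92] obtain a $1/2$-approximation for maximum-weight partition into groups of four. Ficker et al. [FEMS18] prove a tight ratio of $3/2$ for grouping vectors into quadruples, where a group pays the sum of its coordinatewise maxima. They bound the ratio for $i$ rounds by $3\cdot2^{i-3}$. We know of no earlier analysis of the individual levels of Matching Affinity Clustering.

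The exponent $\log_2(3/2)$ is familiar from Reingold and Tarjan's analysis of greedy metric matching [RT81]. Their loss arises inside one matching, whereas ours occurs even when every matching is optimal.

### 1.2 Our contributions

Let $C^i$ be level $i$ of the hierarchy, and let $\operatorname{cost}(C^i)$ be its sum of intra-cluster distances. Let $\mathrm{OPT}_i$ be the least cost of a partition into clusters of size $2^i$. In an *$\alpha$-run*, each matching weighs at most $\alpha\ge1$ times the minimum. A $1$-run is *exact*. Define

$$\rho_i(\alpha)=\frac{\alpha}{2^i-1}\sum_{j=0}^{i-1}2^j(2\alpha+1)^{i-1-j}=\frac{\alpha}{2\alpha-1}\cdot\frac{(2\alpha+1)^i-2^i}{2^i-1}.$$

Our main result settles the question for **metric distances**.

**Theorem 1.** *Let $i\ge1$, $\alpha\ge1$ and $\epsilon>0$.*

- *In every metric, every $\alpha$-run has $\operatorname{cost}(C^i)\le\rho_i(\alpha)\,\mathrm{OPT}_i$.*
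- *On some metric instance with $4^{i+1}$ points, an $\alpha$-run has ratio exactly $\rho_j(\alpha)$ at every level $1\le j\le i$, while another balanced hierarchy is optimal at all these levels.*
- *On some metric instance with $4^{i+1}$ points, every exact run has ratio at least $\rho_i(1)-\epsilon$ at level $i$.*

For exact runs, the ratios at sizes $2,4,8,16$ are $1,\frac53,\frac{19}7,\frac{13}3$. In general, they grow as $s^{\log_2(\alpha+1/2)}$ with the cluster size $s$.

The exponent $\log_2(3/2)$ also governs **cosine similarity**.

**Theorem 2.** *Let $i\ge 1$ and $\epsilon>0$. With squared Euclidean distances:*

- *every exact run has $\operatorname{cost}(C^i)\le40\,(3/2)^i\,\mathrm{OPT}_i$,*
- *and on some set of unit vectors, every exact run has ratio at least $\rho_i(1)-\epsilon$ at level $i$.*

Finally, a fixed dimension does not give a constant ratio for **Euclidean distances**.

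**Theorem 3.** *For every $i\ge1$, there are $n=2\cdot4^i$ points in $\mathbb R^{302}$ on which every exact run has $\operatorname{cost}(C^i)=\Omega(n^{1/71})\cdot\mathrm{OPT}_i$.*

All proofs are in the Appendix.

## 2 Background

### 2.1 Preliminaries

The input is a set of $n=2^N$ points with a symmetric dissimilarity $d\ge0$. Several points may share a location. The *average linkage* of clusters $A$ and $B$ is

$$L(A,B)=\frac1{|A||B|}\sum_{a\in A,\,b\in B}d(a,b).$$

Level $C^0$ consists of singletons. *Round $j$* chooses a perfect matching $M_j$ on $C^j$ under the weights $L$, and merges the matched clusters to form $C^{j+1}$. Throughout, $1\le i\le N$ is the target level, $s=2^i$, and $t=2^j$.

### 2.2 Optimization functions

**Definition 1.** The **min-sum cost** of a partition $C$ is
$$\operatorname{cost}(C)=\sum_{A\in C}\ \sum_{\{p,q\}\subseteq A}d(p,q).$$

Writing $L(M_j)$ for the weight of $M_j$, we have

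$$\operatorname{cost}(C^{j+1})=\operatorname{cost}(C^j)+t^2L(M_j).\tag{1}$$

If $d(p,q)=\|p-q\|^2$ and all clusters have size $s$, the min-sum cost is $s$ times the $k$-means cost. For unit vectors, $\|p-q\|^2=2-2\langle p,q\rangle$. Minimum perfect matchings for this $d$ are then exactly the maximum perfect matchings for cosine similarity.

### 2.3 Rounding tools

We use two published results.

**Dependent rounding [GKPS06].** Given values $x_e\in[0,1]$ on the edges of a bipartite graph, there is a random edge set with three properties. It contains each edge $e$ with probability $x_e$. Each vertex has degree equal to the floor or the ceiling of its fractional degree. Two edges $e,f$ that share a vertex are both chosen with probability at most $x_ex_f$.

**The perfect matching polytope [E65].** A nonnegative edge vector is a convex combination of perfect matchings if and only if every vertex has fractional degree $1$ and at least one unit leaves every odd vertex set.

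## 3 Finding a matching through representatives

To bound a round, we must exhibit a cheap matching of the current clusters, which may cut across the optimal clusters arbitrarily. We choose one representative from each current cluster, and pair representatives that share an optimal cluster.

**Lemma 1.** *Let $C$ and $\mathcal P$ partition the points into sets of sizes $t$ and $s$ respectively, where $2t$ divides $s$. One can randomly choose a representative in each cluster of $C$, and a perfect matching of the representatives, so that:*

- *matched representatives lie in the same part of $\mathcal P$,*
- *each point is a representative with probability $1/t$,*
- *and each pair of points is matched with probability at most $1/(t(s-t))$.*

For the exact ratio we would like $s-1$ in place of $s-t$. To make up the difference, we split each distance into point potentials and a residual. Lemma 1 loses nothing on the potentials, and the first round saves half of the residual.

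**Lemma 2.** *Let $P$ be a set of $s=2^i$ points. There are reals $\varphi(p)$ and $r(p,q)\ge0$ such that $d(p,q)=\varphi(p)+\varphi(q)+r(p,q)$ for distinct $p,q\in P$, and $P$ has a perfect matching of weight at most*
$$\sum_{p\in P}\varphi(p)+\frac1{2(s-1)}\sum_{\{p,q\}\subseteq P}r(p,q).$$

## 4 Bounds on the levels of Matching Affinity Clustering

### 4.1 Min-sum approximation

Fix an optimal partition $\mathcal P$ into sets of size $s$, and apply Lemma 2 to each part. Let $\Phi$ be the sum of all potentials and $R\ge0$ the sum of all residuals. Then

$$\mathrm{OPT}_i=(s-1)\Phi+R.\tag{2}$$

We first bound a single round.

**Lemma 3.** *Let $c_0=\frac1{2(s-1)}$, and let $c_j=\frac1{s-2^j}$ for $1\le j<i$. In a metric, every $\alpha$-run satisfies, for $0\le j<i$,*
$$\operatorname{cost}(C^{j+1})\le(2\alpha+1)\operatorname{cost}(C^j)+\alpha2^j(\Phi+c_jR).$$

Early rounds carry the most weight in this recurrence. As a result, the saving in round $0$ pays for the excess in all later rounds.

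**Lemma 4.** *In a metric, every $\alpha$-run has $\operatorname{cost}(C^i)\le\rho_i(\alpha)\,\mathrm{OPT}_i$.*

### 4.2 Tightness

Our instances are built from complete binary trees of height $i$, with leaves at height $0$. An edge has *level $l$* if it joins a node of height $l$ to its parent, and its length is then $\lambda_l>0$. An *up tree* has all edges directed toward the root. A *down tree* has all edges directed away from it.

**Definition 2.** The **block** of a level-$l$ edge consists of $2^l$ points at its tail and $s-2^l$ points at its head. A **padding block** consists of $s$ points at a root. For $j\le i$, level $j$ of the **block hierarchy** lists each block with its tail points first, and cuts the list into consecutive groups of $2^j$.

A cluster is *pure* if its points coincide, and *mixed* otherwise. Round $j<i$ of the block hierarchy uses the following *block matching*.

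- An edge of level $l<j$ has one mixed cluster, with a fraction $2^{l-j}$ of its points at the tail. It is paired with a pure cluster at the head, at weight $2^{l-j}\lambda_l$.
- An edge of level $j$ has one pure cluster at its tail. It is paired with a pure cluster at the head, at weight $\lambda_j$.
- Every other pair joins coincident pure clusters.

Let $H_j=\sum_{l<j}\lambda_l$. A tree has $s/2^l$ edges of level $l$, so the block matching weighs $(s/t)(H_j+\lambda_j)$ per tree.

A leaf of an up tree holds one point, and a leaf of a down tree holds $s-1$. Every other node holds a multiple of $s$. So the optimum is cheap if each up leaf is close to its own down leaf. We choose the lengths so that the algorithm is never forced to use this closeness:

$$b_j=\frac12+\sum_{l<j}(1-2^{l+1-j})\lambda_l,\qquad\lambda_j=\alpha b_j+(\alpha-1)H_j.\tag{3}$$

For a node $u$ of height $m$, write $h(u)=\frac12+H_m$.

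**Lemma 5.** *Take any collection of up and down trees with lengths (3), together with their blocks and any padding blocks. Suppose that $d$ is the tree distance within each tree, and that $d(u,v)\ge h(u)+h(v)$ for nodes in different trees. Then in every round $j<i$, the block matching weighs at most $\alpha$ times the minimum.*

Ties can be removed by moving the blocks slightly apart.

**Lemma 6.** *Suppose the block matching is minimum in every round $j<i$. Strictly increase all dissimilarities between different blocks, and keep those within blocks. Then every exact run produces the block hierarchy up to level $i$, apart from exchanges of coincident points within a block.*

Joining one up tree to one down tree, leaf to leaf, now gives the lower bounds in Theorem 1.

### 4.3 $k$-means approximation

For the upper bound in Theorem 2, we apply Lemma 1 to cluster centroids. For the lower bound, we must realize the hypotheses of Lemma 5 with squared Euclidean distances. We use mod-2 homology covers, whose $\ell_1$ structure was exploited by Arzhantseva, Guentner and Špakula [AGŠ12] and by Ostrovskii [O12]. Appendix C proves the properties we need.

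## 5 Fixed-dimension approximation bounds

For Theorem 3, we draw a down tree in $\mathbb R^{300}$ and replace the up tree by its leaves alone.

Let $\beta=\sqrt{1.04}$, and let $\lambda_l=\beta^l$ for every integer $l$. Let $e_l$ be the standard basis vector numbered $l\bmod300$. Put the root at the origin, and put the children of a node $g$ of height $l+1$ at $g\pm\lambda_le_l$. Take the $2s-2$ edge blocks and one padding block.

Let $f$ be a unit vector in a new coordinate. Add one more block $X$, with a point at $v+5f$ for every leaf $v$. The clusters of $X$ at level $j$ are the sets $A_q=\{v+5f: v\text{ is a leaf of the subtree of }q\}$, for nodes $q$ of height $j$. The block matching pairs $A_q$ with $A_{q'}$ when $q$ and $q'$ are siblings.

**Lemma 7.** *On this instance, the block matching is minimum in every round $j<i$. Moreover, the sibling matching is the only minimum perfect matching of the clusters of $X$.*

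The idea is that $A_q$ lies close to a sphere of radius $5\lambda_j$ around $q$. It is therefore far from every node of the tree, and it is cheaper to merge two such clusters with each other.

## 6 Conclusion

Each level of Matching Affinity Clustering approximates equal-size min-sum clustering within a factor that depends only on the cluster size, and we have found that factor exactly. It is small for small clusters, but each further round multiplies it by about $3/2$. This happens even on inputs whose optimal levels are nested.

Two quantities remain open. As a function of $n$ alone, Theorem 1 places the worst metric ratio of exact runs between $\Omega(n^{0.292})$ and $O(n^{0.585})$. We also do not know the smallest dimension in which the ratio is unbounded, and we have not optimized the constants in Theorem 3.

## Appendix A: Matching through representatives

**Proof of Lemma 1.** Form a bipartite multigraph on $C$ and $\mathcal P$, in which each point is an edge joining the two sets that contain it. Give each edge the value $1/t$. The fractional degrees are $1$ on $C$ and $s/t$ on $\mathcal P$.

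Apply dependent rounding. To avoid parallel edges, first replace each edge by a path of three edges with values $1/t,\,1-1/t,\,1/t$. The inner vertices have fractional degree $1$, so the two outer edges are chosen together or not at all. A point is a representative when its outer edges are chosen.

Each cluster gets one representative, and each part gets $s/t$, which is even. Each point is chosen with probability $1/t$, and two points of one part are both chosen with probability at most $1/t^2$. Match the representatives of each part uniformly at random. A given pair is then matched with probability at most
$$\frac1{t^2}\cdot\frac1{s/t-1}=\frac1{t(s-t)}.\qquad\square$$

**Proof of Lemma 2.** Minimize $\sum d(p,q)z_{pq}$ over nonnegative vectors $z$ with fractional degree $1$ at every point. Let $z$ be optimal, and let $\varphi$ be an optimal dual solution. Dual feasibility gives $r(p,q):=d(p,q)-\varphi(p)-\varphi(q)\ge0$. Complementary slackness gives $\sum r(p,q)z_{pq}=0$.

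Set $x_{pq}=\frac12z_{pq}+\frac1{2(s-1)}$. All fractional degrees are $1$, so one unit leaves each set of size $1$ or $s-1$. Other odd sets $S$ exist only if $s\ge8$. The amount leaving such a set is at least
$$\frac{|S|(s-|S|)}{2(s-1)}\ge\frac{3(s-3)}{2(s-1)}\ge1.$$
Thus $x$ is a convex combination of perfect matchings. Its weight is $\sum\varphi+\frac1{2(s-1)}\sum r$, and one of these matchings weighs no more. $\square$

## Appendix B: Min-sum approximation

**Proof of Lemma 3.** For $j=0$, combine the matchings from Lemma 2 and use (1).

For $j\ge1$, apply Lemma 1 to $C^j$ and $\mathcal P$, and match two clusters when their representatives are matched. Let $a(p)$ be the average distance from $p$ to the $t$ points of its own cluster. Then $\sum_pa(p)=2\operatorname{cost}(C^j)/t$. If $p$ and $q$ represent matched clusters $A$ and $B$, the triangle inequality gives
$$L(A,B)\le a(p)+d(p,q)+a(q)=\big(a(p)+\varphi(p)\big)+\big(a(q)+\varphi(q)\big)+r(p,q).$$
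Each point is a representative with probability exactly $1/t$, and the residuals are nonnegative. So the expected weight of the matching is at most
$$\frac{2\operatorname{cost}(C^j)}{t^2}+\frac\Phi t+\frac R{t(s-t)}.$$
The weight $L(M_j)$ is at most $\alpha$ times this. Substituting into (1) proves the lemma. $\square$

**Proof of Lemma 4.** Let $\gamma=2\alpha+1\ge3$. Unrolling Lemma 3 gives
$$\operatorname{cost}(C^i)\le\alpha\sum_{j<i}2^j\gamma^{i-1-j}(\Phi+c_jR).$$
By (2), the right side equals
$$\rho_i(\alpha)\,\mathrm{OPT}_i+\frac{\alpha\gamma^{i-1}R}{s-1}\left(-\frac12+\sum_{j=1}^{i-1}\Big(\frac2\gamma\Big)^j\frac{2^j-1}{2^i-2^j}\right).$$
It therefore suffices to show that
$$\sigma_i:=\sum_{j=1}^{i-1}\Big(\frac23\Big)^j\frac{2^j-1}{2^i-2^j}\le\frac12.$$
We have $\sigma_1=0$, $\sigma_2=1/3$ and $\sigma_3=4/9$. Since $2^{i+1}-2^j\ge2(2^i-2^j)$,
$$\sigma_{i+1}\le\sigma_i/2+(2/3)^i(1-2^{-i}).$$
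This gives $\sigma_4\le13/27$. For $i\ge4$ the last term is below $1/4$, so induction finishes the proof. $\square$

**Proof of Lemma 5.** We use the classical cycle criterion for minimum $T$-joins (see [EJ73]). Form a graph $\Gamma$ from the trees by joining a new vertex $o$ to every leaf with an edge of length $1/2$. View edges as segments. Represent a pure cluster by its node, and a mixed cluster by the mean position of its points along its edge. Subdivide $\Gamma$ at these positions.

We claim that $L(A,B)$ is at least the distance in $\Gamma$ between the positions of $A$ and $B$. Suppose first that they lie in one tree. The tree distance to a position outside the interior of an edge is affine along that edge, and each edge has at most one mixed cluster. Hence $L(A,B)$ equals the tree distance between the two positions. If they lie in different trees, $L(A,B)$ is at least the mean of $h$ over $A$ plus its mean over $B$. This is the length of a path between their positions through $o$.

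Now shorten every level-$j$ edge of $\Gamma$ from $\lambda_j$ to $b_j\le\lambda_j$. No position is interior to such an edge, and the claim remains true. Let $J$ be the union of the segments that join the pairs of the block matching. These segments lie on distinct edges, and $J$ has length $(s/t)(H_j+b_j)$ per tree.

Count lengths in $J$ negatively and all other lengths positively. An original edge of level $l$ then has signed length
$$w_l=\begin{cases}(1-2^{l+1-j})\lambda_l&l<j,\\-b_j&l=j,\\\lambda_l&l>j.\end{cases}$$
A simple cycle of $\Gamma$ goes from $o$ to a leaf, up to some height $m$, down to another leaf, and back to $o$. Its signed length is $2\big(\frac12+\sum_{l<m}w_l\big)$. This is nonnegative, because only $w_j$ is negative and $\frac12+\sum_{l\le j}w_l=0$ by (3).

Take any perfect matching $M$ of the clusters, and let $J'$ be the mod-2 sum of shortest paths between matched positions. In both $J$ and $J'$, the odd-degree vertices are the positions that hold an odd number of clusters. So $J\triangle J'$ is an edge-disjoint union of cycles. Its signed length, which is $\operatorname{length}(J')-\operatorname{length}(J)$, is therefore nonnegative. Hence
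$$L(M)\ge\operatorname{length}(J')\ge\operatorname{length}(J).$$
Finally, (3) gives $H_j+\lambda_j=\alpha(H_j+b_j)$, so the block matching weighs exactly $\alpha\cdot\operatorname{length}(J)$. $\square$

**Proof of Lemma 6.** Use induction on the round $j$. The block matching keeps its weight, and any matching with a pair from different blocks becomes strictly heavier. So every minimum matching stays inside blocks.

In the block of an edge of level at most $j$, all clusters but one coincide, so all perfect matchings are equivalent. In any other block, a minimum matching has weight zero and pairs coincident clusters. $\square$

**Proof of Theorem 1.** The first statement is Lemma 4.

For the second, let $G$ consist of one up tree and one down tree with lengths (3), with corresponding leaves joined by *connectors* of length $1$. Let $d$ be its shortest-path metric. Take the $4s-4$ edge blocks and four padding blocks, so that $n=4s^2$.

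Folding one tree onto the other does not lengthen any path, so $d$ is the tree distance within each tree. A path between the trees must descend to a leaf, cross a connector, and ascend, so $d(u,v)\ge h(u)+h(v)$. By Lemma 5, the block hierarchy forms the first $i$ levels of an $\alpha$-run.

Only mixed clusters have positive cost. Thus
$$\operatorname{cost}(C^j)=\sum_{l<j}\frac{2s}{2^l}\cdot2^l(t-2^l)\lambda_l=2s\sum_{l<j}(t-2^l)\lambda_l.$$
Comparing with (3) gives $H_j+b_j=\frac12+\operatorname{cost}(C^j)/(st)$. The block matching weighs $(2s/t)\,\alpha(H_j+b_j)$, so (1) becomes
$$\operatorname{cost}(C^{j+1})=(2\alpha+1)\operatorname{cost}(C^j)+\alpha s2^j.$$
Therefore $\operatorname{cost}(C^j)=\rho_j(\alpha)\,s(2^j-1)$ for $1\le j\le i$.

For comparison, group the point at each up leaf with the $s-1$ points across its connector. A node of height $0<m<i$ holds $2^m+2(s-2^{m-1})=2s$ points in the up tree, and $(s-2^m)+2\cdot2^{m-1}=s$ points in the down tree. A root holds $s$ points plus padding. So the remaining points form pure groups of size $s$.

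Halve all these groups repeatedly. Level $j$ of the resulting hierarchy costs $s(2^j-1)$. This is optimal, because Lemma 4 gives $\mathrm{OPT}_j\ge\operatorname{cost}(C^j)/\rho_j(\alpha)=s(2^j-1)$.

For the third statement, take $\alpha=1$ and add $\tau>0$ to all distances between different blocks. The triangle inequality is preserved. By Lemma 6, every exact run has the cost computed above, while $\mathrm{OPT}_i\to s(s-1)$ as $\tau\to0$. $\square$

## Appendix C: $k$-means approximation

**Proof of Theorem 2, upper bound.** Let $\mu_A$ be the centroid of a set $A$, and let $\mu(p)$ be the centroid of the cluster of $p$ in $C^j$. Let $V_j=\sum_p\|p-\mu(p)\|^2$. Let $V^*=\mathrm{OPT}_i/s$ be the $k$-means cost of an optimal partition $\mathcal P$.

The linkage $L(A,B)$ equals $\|\mu_A-\mu_B\|^2$ plus the variances of $A$ and $B$. So an exact round minimizes $\sum\|\mu_A-\mu_B\|^2$ over perfect matchings, and $V_{j+1}-V_j$ is $t/2$ times this minimum. Put $\kappa_j=\frac s{2(s-t)}\le1$. Lemma 1 and Minkowski's inequality give
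$$\begin{aligned}V_{j+1}-V_j&\le\frac1{2(s-t)}\sum_{P\in\mathcal P}\sum_{\{p,q\}\subseteq P}\|\mu(p)-\mu(q)\|^2\\&\le\kappa_j\sum_{P\in\mathcal P}\sum_{p\in P}\|\mu(p)-\mu_P\|^2\le\kappa_j\big(\sqrt{V_j}+\sqrt{V^*}\big)^2.\end{aligned}$$
The triangle inequality in $\mathbb R^2$ then gives $\sqrt{V_{j+1}}\le\sqrt{1+\kappa_j}\,\sqrt{V_j}+\sqrt{V^*}$.

We have $1+\kappa_j=\frac32\big(1+\frac t{3(s-t)}\big)$. Since $\sum_{j<i}\frac{2^j}{s-2^j}<2$, the product of the factors in parentheses is below $e^{2/3}<2$. Unrolling gives
$$V_i\le2V^*\Big(\sum_{m<i}(3/2)^{m/2}\Big)^2\le\frac{2\,(3/2)^i}{(\sqrt{3/2}-1)^2}V^*\le40\,(3/2)^iV^*.$$
Multiplying by $s$ proves the bound. $\square$

**Proof of Theorem 2, lower bound.** For a connected graph $F$ with edge lengths and a base vertex, define a graph $F^+$ as follows. Its vertices are the pairs $(v,z)$, where $z\subseteq E(F)$ is the set of edges used an odd number of times by some walk from the base vertex to $v$. For each edge $e=uv$, join $(u,z)$ to $(v,z\triangle\{e\})$ by an edge of the same length. This is a connected covering graph of $F$ with $2^{|E(F)|-|V(F)|+1}$ sheets.

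A cycle of $F^+$ projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of this walk contain a cycle of $F$. So the girth, measured by length, at least doubles.

Start from the graph $G$ of Theorem 1 with $\alpha=1$, and repeat this operation until we reach a graph $F$ of girth at least $2\max h$. In $F^+$, each tree of $G$ lifts to disjoint copies of itself, and the lifted connectors pair up leaves with down leaves. Define $d((u,z),(v,z'))$ to be the total length of $z\triangle z'$.

A path inside one lifted tree projects to distinct edges of $F$. So $d$ is the tree distance within each tree. Likewise, $d=1$ across a connector.

Now take nodes $(u,z)$ and $(v,z')$ in different trees. If $z\triangle z'$ contains a cycle, its length is at least $2\max h$. Otherwise, it is a forest whose only possible odd-degree vertices are $u$ and $v$, so it is a path from $u$ to $v$. This path lifts to a path from $(u,z)$ to $(v,z')$, which must cross a connector. In both cases $d$ is at least the sum of the two values of $h$. Hence Lemma 5 applies.

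Place blocks on all lifted trees, with four padding blocks per sheet over $G$, so that $n$ is a power of two. The costs of the block hierarchy and of the comparison partition are those in Theorem 1, multiplied by the number of sheets. Their ratio at level $i$ is $\rho_i(1)$.

Finally, map a point at $(v,z)$ to a vector with one coordinate $\pm\frac12\sqrt{\operatorname{length}(e)}$ for each $e\in E(F)$, where the sign records whether $e\in z$. Squared distances then equal $d$. Append $\tau$ times the indicator vector of the point's block. All vectors have the same norm, so we may rescale them to unit length. Lemma 6 applies, and for small $\tau>0$ every exact run has ratio at least $\rho_i(1)-\epsilon$. $\square$

## Appendix D: Fixed-dimension approximation bounds

**Proof of Lemma 7.** Let $\eta=\sum_{k\ge1}\beta^{-300k}=1/(1.04^{150}-1)<0.003$. The lengths $\lambda_l$ with $l<m$ and $e_l=e_m$ sum to at most $\eta\lambda_m$. Since $1-\eta>1/\beta$, we have the following fact.

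> $(*)$ Let $g$ have height $m+1$, and let $u$ lie in the subtree of its child $g\pm\lambda_me_m$. Then $\pm\langle u-g,e_m\rangle\ge\lambda_{m-1}$. This quantity equals $\lambda_m$ if $u$ has height at least $m-1$.

Fix the round $j$. For a node $v$ of height below $j$, let $B_v$ be the mixed cluster on the edge into $v$. Let $W$ be the linkage of two sibling clusters of $X$, which is the same for all sibling pairs. We define three kinds of weighted sets of clusters.

- For each node $v$ of height $l\le j$, take the set of pure clusters at $v$. Its weight is $y_v=2^{l-j}\lambda_l$ if $l<j$, and $y_v=\lambda_{j-1}/2$ if $l=j$.
- For each node $q$ of height $j$, take the set $S_q$ of clusters outside $X$ whose points lie in the subtree of $q$. Its weight is $z=\lambda_j-\lambda_{j-1}/2$.
- For each such $q$, take the set $\{A_q\}$, with weight $W/2$.

Exactly one pair of the block matching leaves each set. So each set is odd, and every perfect matching has a pair leaving it. The weights sum to the weight of the block matching. Define the *demand* of two clusters to be the total weight of the sets that contain exactly one of them. It suffices to show that linkage is always at least demand.

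For a node $u$ of height $l\le j$, let $\pi(u)=y_u+z$. For higher nodes, let $\pi(u)=0$. If $l\le j$, then $y_u\le\lambda_l/2$ and $\pi(u)\le\lambda_j$. If $l\le j-2$, then $y_u\le\lambda_l/4$ and $\pi(u)\le\lambda_{j-1}$.

*Case 1: two pure clusters outside $X$.* Coincident clusters have demand zero. Otherwise, let their nodes be $u\ne v$, with lowest common ancestor $g$ of height $m+1$.

Suppose $m\ge j$. The demand is $\pi(u)+\pi(v)$, and $\pi(g)=0$. We claim that $|\langle u-g,e_m\rangle|\ge\pi(u)$, and likewise for $v$. This is trivial if $u=g$. If $m>j$, or if $u$ has height at least $j-1$, then $(*)$ gives displacement at least $\lambda_j$. Otherwise, it gives at least $\lambda_{j-1}\ge\pi(u)$. If neither node is $g$, their displacements have opposite signs. Hence $\|u-v\|\ge\pi(u)+\pi(v)$.

Suppose $m<j$. The demand is $y_u+y_v$. Up to symmetry, there are three possibilities.

- Neither node is $g$. Then $\|u-v\|\ge2\lambda_{m-1}\ge\lambda_m\ge y_u+y_v$.
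- We have $u=g$, and $v$ has height at most $j-2$. Then $y_u+y_v\le\lambda_{m+1}/2+\lambda_m/4<\lambda_{m-1}\le\|u-v\|$.
- We have $u=g$, and $v$ has height $j-1$. Then $u$ has height $j$, and $\|u-v\|=\lambda_{j-1}=y_u+y_v$.

*Case 2: a mixed cluster $B_v$ and another cluster $B$ outside $X$.* Let $v$ have height $l$ and parent $u$. The only weighted set that contains $B_v$ is one set $S_q$, which also contains the pure clusters at $u$ and at $v$.

If $B$ is pure at $v$, then linkage and demand both equal $y_v$. If $B$ is pure at $u$, the demand is $y_u$ and the linkage is $(1-2^{l-j})\lambda_l$. These are equal for $l=j-1$. For smaller $l$, the linkage is at least $\frac34\lambda_l\ge\lambda_{l+1}/2\ge y_u$.

For any other $B$, consider points $a\in B_v$ and $b\in B$. If they are at different nodes, Case 1 shows that $\|a-b\|$ is at least the demand of pure clusters at those nodes. That is at least the demand of $B_v$ and $B$. If they are at the same node, then $B$ is mixed and lies in $S_q$, so the demand is zero. Averaging over $a$ and $b$ completes this case.

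*Case 3: $A_q$ and a cluster outside $X$.* The demand is at most $W/2+\lambda_j$. A uniform point of $A_q$ has the form $q+5f+U$, where $U=\sum_{l<j}\pm\lambda_le_l$ has independent uniform signs. We have
$$\mathbb E\|U\|^2=\sum_{l=0}^{j-1}1.04^l=25(\lambda_j^2-1).$$
In absolute value, each coordinate of $U$ is within a factor $1\pm\eta$ of its largest term. Since $(1-\eta)/(1+\eta)>0.99$, we always have $\|U\|^2\ge0.99^2\,\mathbb E\|U\|^2$. Hence $\|5f+U\|\ge4.95\lambda_j$.

The function $\Delta\mapsto\mathbb E\|\Delta+5f+U\|$ on $\mathbb R^{300}$ is convex and even, so it is smallest at $0$. The average distance from $A_q$ to any node is thus at least $4.95\lambda_j$, and so is the linkage. On the other hand, Jensen's inequality gives
$$W\le\sqrt{4\lambda_j^2+2\,\mathbb E\|U\|^2}\le\sqrt{54}\,\lambda_j.$$
So the demand is below $4.68\lambda_j$.

*Case 4: $A_q$ and $A_{q'}$.* The demand is $W$. Let $\Delta=q-q'$, and let $Z$ be the difference of two independent copies of $U$. The linkage is $\mathbb E\|\Delta+Z\|$. Summing over coordinates $c$,
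$$\|\Delta+Z\|^2-\|Z\|^2=\sum_c\Delta_c(\Delta_c+2Z_c).\tag{4}$$
For siblings, $\Delta=\pm2\lambda_je_j$, and that coordinate of $Z$ is at most $2\eta\lambda_j$ in absolute value. So (4) is at most $4(1+2\eta)\lambda_j^2$.

In general, $\Delta$ is a sum of terms $\pm2\lambda_me_m$ with distinct $m\ge j$. Consider a coordinate $c$ in which some term occurs, and let $m$ be the largest index there. Then $|\Delta_c|\ge2(1-\eta)\lambda_m$ and $|Z_c|\le2\eta\lambda_m$. So this coordinate contributes at least $4(1-\eta)(1-3\eta)\lambda_m^2\ge4(1-4\eta)\lambda_m^2$ to (4). The other coordinates contribute zero.

For non-siblings, some term has $m\ge j+1$. Then (4) is at least
$$4\cdot1.04\,(1-4\eta)\lambda_j^2>4(1+2\eta)\lambda_j^2.$$
This holds for every outcome of $Z$, so non-siblings have linkage strictly greater than $W$. This finishes the last case, and also proves the uniqueness statement. $\square$

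**Proof of Theorem 3.** The instance has $2s$ blocks, so $n=2s^2=2\cdot4^i$. Group each point of $X$ with the $s-1$ points at its leaf, and put the remaining points in pure groups. This partition costs $5s(s-1)$.

Add a 302nd coordinate, and give each block its own value in it. Choose these values small enough that $\mathrm{OPT}_i\le5s^2$. Distances within blocks are unchanged, and distances between blocks strictly increase. By Lemma 7, the proof of Lemma 6 applies, with the uniqueness statement covering the block $X$. So every exact run has $X$ as a cluster of $C^i$.

The two halves of $X$ have centroids at distance $2\lambda_{i-1}$, and by convexity their linkage is at least this distance. Therefore
$$\frac{\operatorname{cost}(C^i)}{\mathrm{OPT}_i}\ge\frac{(s/2)^2\cdot2\beta^{i-1}}{5s^2}=\frac{\beta^{i-1}}{10}.$$
Since $\beta^i=(n/2)^{(\log_2 1.04)/4}$ and $(\log_2 1.04)/4>1/71$, the ratio is $\Omega(n^{1/71})$. $\square$
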